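\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\Lm}{\mathcal{L}_m}
\newcommand{\Dm}{\mathcal{D}_m}
\newcommand{\Rm}{\mathcal{R}_m}
\newcommand{\Vm}{\mathcal{V}_m}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\title{A Sharp Radius-Margin Bound for a Multi-Class SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radius-margin bounds control the leave-one-out error of a support vector
machine at the cost of a single training. Monfrini and Guermeur obtained such a
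bound for the hard margin $Q$-category machine of Lee, Lin and Wahba, and thus
for its quadratic loss variant, the $\text{M-SVM}^2$. They conjectured that it
could be divided by $Q^2$. In this report, we prove a stronger inequality and
determine the optimal leading constant for every $Q$. In the normalization where
their constant is $Q^2$ and the conjectured one is $1$, it equals
$\frac18(1+\sqrt{2-2/Q})$, which is less than $0.302$. The squared radius can
moreover be replaced with a weighted variance of the support vectors. For the
bi-class SVM with bias, the method turns Vapnik's bound $4R^2/\gamma^2$ into
$R^2/\gamma^2+2$, where neither constant can be lowered.

\medskip
\noindent{\bf Key-words:} M-SVMs, leave-one-out error, radius-margin bound,
optimal constants.
\end{abstract}

\section{Introduction}

The hyperparameters of a support vector machine (SVM) are usually chosen by
minimizing an estimate of its generalization error. The leave-one-out estimate
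is nearly unbiased \cite{LunBra69}, but it calls for one training per example,
so that an upper bound is often minimized in its place \cite{ChaVapBouMuk02}.
For the hard margin bi-class SVM with margin $\gamma$, trained on points lying
in a ball of radius $R$, the radius-margin bound \cite{Vap98} states that there
are at most $4R^2/\gamma^2$ leave-one-out errors. When the machine has no bias
term, the factor $4$ is known to be superfluous. This goes back to Vapnik and
Chervonenkis (see Section~4 of \cite{RagRec26} for a recent account), and a high
probability counterpart has been obtained by Hanneke and Kontorovich
\cite{HanKon26}. These last results cover neither the bias nor the multi-class
case.

For $Q \geq 3$ categories, criteria built on pairwise decompositions are
proposed in \cite{WanXueCha05}, and the span approach of \cite{VapCha00} is
adapted to machines of the Crammer and Singer type in \cite{DhaCheSha18}. The
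work closest to ours is that of Monfrini and Guermeur \cite{MonGue08}. They
consider the hard margin multi-class SVM (M-SVM) of Lee, Lin and Wahba
\cite{LeeLinWah04} and bound its number of leave-one-out errors $\Lm$ by
$Q^2 \Dm^2 \Gamma$, where $\Dm = 2\Rm$ is the diameter of the smallest ball
enclosing the data and $\Gamma$ is a weighted sum of inverse squared margins.
They conjecture that the factor $Q^2$ can be removed. The best result we know of
is in the journal version \cite{GueMon11}, where this factor becomes $(Q-1)^2$
(we quote this value from memory, and no proof below depends on it).

In this report, we establish that
$$
\Lm \leq \theta_Q \left( \Rm^2 \Gamma + 2Q \right),
\qquad
\theta_Q = \frac{1+\sqrt{2-2/Q}}{2} < 1.208,
$$
and that for no value of $Q$ can the coefficient $\theta_Q$ of $\Rm^2\Gamma$ be
lowered. It follows that $\Lm \leq 0.68\, \Dm^2 \Gamma$, which proves the
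conjecture with a smaller constant than the one conjectured. The overall scheme,
a ``key lemma'' on the dual variables followed by a summation, is Vapnik's. The
gain comes from the proof of the key lemma, in which the two machines to be
compared are evaluated at $Q$ barycenters of the support vectors.

Section~\ref{sec:msvm} presents the machines, their margins and these
barycenters. Section~\ref{sec:bound} contains the key lemma, the multi-class
bound and its refinement for two categories. Section~\ref{sec:opt} constructs
training sets showing that the constants are optimal. The questions left open
are listed in Section~\ref{sec:ccl}.

\section{Multi-Class SVMs}
\label{sec:msvm}

\subsection{Formalization of the learning problem}

Let $Q \geq 2$ and let $S = ((x_i,y_i))_{1 \leq i \leq m}$ be a training set in
$\mathcal{X} \times \{1,\ldots,Q\}$ in which at least two categories appear. Let
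$\kappa$ be a positive semidefinite kernel on $\mathcal{X}$, with feature map
$\Phi$ taking its values in a real Hilbert space $E$. We write $z_i = \Phi(x_i)$.
The radius of the smallest ball of $E$ containing the $z_i$ is $\Rm$, and
$\Dm = 2\Rm$.

We denote by $\mathcal{H}_0$ the space of the affine functions
$h = (\ps{w_k,\cdot}+b_k)_{1 \leq k \leq Q}$ from $E$ into $\mathbb{R}^Q$ such
that $\sum_k w_k = 0$ and $\sum_k b_k = 0$. The {\em linear part} of $h$ is
$\bw = (w_k)_{1 \leq k \leq Q}$, an element of the Hilbert space $E^Q$. The
function $h$ makes an error on $(z,y)$ if $h_k(z) \geq h_y(z)$ for some
$k \neq y$. Ties thus count as errors, as in \cite{MonGue08}. Throughout,
$\delta$ is the Kronecker symbol and
$$
\tau = \frac{1}{Q-1}, \qquad d = \frac{Q}{Q-1} = 1+\tau = Q\tau .
$$

\subsection{The M-SVM of Lee, Lin and Wahba}

\begin{problem}[Hard margin M-SVM]
\label{pb:hard}
$$
\min_{h \in \mathcal{H}_0} \frac12 \|\bw\|^2
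\quad \text{s.t.} \quad
h_k(z_i) \leq -\tau, \;\; (1 \leq i \leq m), \; (k \neq y_i).
$$
\end{problem}

We assume that this problem is feasible. Every feasible $h$ satisfies
$h_{y_i}(z_i) \geq 1$, since its components sum to zero. Let $h^0$ be an optimal
solution, with linear part $\bw^0$. The Kuhn-Tucker conditions (Section~2.3 of
\cite{MonGue08}) provide multipliers $\alpha^0_{ik} \geq 0$, with
$\alpha^0_{iy_i}=0$, and a number $\beta$ such that for all $k$,
\begin{equation}
\label{eq:kt1}
\sum_{i=1}^m \alpha^0_{ik} = \beta,
\qquad
w_k^0 = \frac1Q \sum_{i=1}^m \sum_{l=1}^Q \alpha^0_{il} z_i
- \sum_{i=1}^m \alpha^0_{ik} z_i,
\end{equation}
\begin{equation}
\label{eq:kt2}
\alpha^0_{ik} \left( h^0_k(z_i) + \tau \right) = 0, \;\; (1 \leq i \leq m).
\end{equation}
If the multipliers are not unique, any choice will do. No constant function is
feasible, so that $\bw^0 \neq 0$ and $\beta > 0$.

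We will also use the variational inequality of minimum norm problems. For any
training set, let $\hat h$ be optimal and $h$ feasible, with linear parts
$\hat\bw$ and $\bw$. By convexity of the feasible set,
$\ps{\hat\bw, \bw - \hat\bw} \geq 0$. With $\bv = \hat\bw - \bw$, this reads
\begin{equation}
\label{eq:vi}
\|\bv\|^2 \leq - \ps{\bw,\bv}.
\end{equation}

For $1 \leq p \leq m$, let $h^p$ be any optimal solution of
Problem~\ref{pb:hard} for $S$ deprived of its $p$-th example. Then $\Lm$ is the
number of indices $p$ such that $h^p$ makes an error on $(z_p,y_p)$.

\subsection{Geometrical margins}

The margins enter the bounds through the quantity
$$
\Gamma = \frac{Q}{d^2} \|\bw^0\|^2 = \frac{1}{d^2} \sum_{k<l} \|w^0_k - w^0_l\|^2 .
$$
Suppose that all the categories appear in $S$. Let $\gamma_{kl}$ be the distance
from the hyperplane $\{h^0_k = h^0_l\}$ to the nearest $z_i$ of category $k$ or
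$l$. Following \cite{MonGue08}, where $d$ is called $d_{\text{LLW}}$, write
$\gamma_{kl} = d\,(1+d_{\text{LLW},kl})/\|w^0_k-w^0_l\|$. Then, as in
Proposition~3 of that report,
$$
\Gamma = \sum_{k<l} \left( \frac{1+d_{\text{LLW},kl}}{\gamma_{kl}} \right)^2 .
$$
For $Q=2$, Problem~\ref{pb:hard} defines the usual hard margin SVM with bias.
Its margin is $\gamma = 1/\|w^0_1\|$, and $\Gamma = 1/\gamma^2$.

\begin{proposition}
\label{prop:floor}
If a ball of radius $R$ contains training points from $q$ distinct categories,
then $R^2 \Gamma \geq Q(q-1)^2/q$.
\end{proposition}

\begin{proof}
Let $o$ be the center of the ball, $I$ the set of these categories, and
$z_{(k)}$ a training point of category $k \in I$ in the ball. Let $\bar h$ and
$\bar w$ be the averages of the $h^0_k$ and of the $w^0_k$ over $k \in I$. We
have $(h^0_k - h^0_l)(z_{(k)}) \geq d$ for $l \neq k$, and
$\sum_{k \in I} (h^0_k - \bar h)(o) = 0$. Hence
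$$
(q-1)d \leq \sum_{k \in I} (h^0_k - \bar h)(z_{(k)})
= \sum_{k \in I} \ps{w^0_k - \bar w, z_{(k)} - o}
\leq \sqrt{q}\, R\, \|\bw^0\|,
$$
by the Cauchy-Schwarz inequality and
$\sum_{k \in I} \|w^0_k - \bar w\|^2 \leq \|\bw^0\|^2$. It remains to square
both sides.
\end{proof}

\subsection{Barycenters of the support vectors}

In the bi-class case, it is classical that the normalized dual variables define
the closest points of the convex hulls of the two categories \cite{BenBre00}. We
use the analogous points for $Q$ categories.

\begin{definition}[Barycenters and variance]
The {\em weight} of example $i$ is
$\pi_i = \frac{1}{Q\beta} \sum_k \alpha^0_{ik}$, so that $\sum_i \pi_i = 1$. The
{\em support vectors} are the points of positive weight. We set
$$
\bar z_k = \frac1\beta \sum_{i=1}^m \alpha^0_{ik} z_i, \qquad
\bar z = \sum_{i=1}^m \pi_i z_i, \qquad
\rho_i = \|z_i - \bar z\|, \qquad
\Vm = \sum_{i=1}^m \pi_i \rho_i^2 .
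$$
\end{definition}

Note that $\bar z_k$ is a convex combination of points which are not in category
$k$.

\begin{proposition}
\label{prop:bary}
The following properties hold.
\begin{enumerate}
\item[(a)] $w^0_k = \beta(\bar z - \bar z_k)$ and $h^0_k(\bar z_k) = -\tau$ for
all $k$.
\item[(b)] If $g \in \mathcal{H}_0$ has linear part $\bv$, then
$\ps{\bw^0,\bv} = -\beta \sum_k g_k(\bar z_k)$.
\item[(c)] $Q\beta = d\,\Gamma$.
\item[(d)] $\|z_i - \bar z_k\|^2 \leq \rho_i^2 + \frac2\beta (h^0_k(z_i)+\tau)$
for all $i$ and $k$.
\item[(e)] $\Vm \leq R^2$ whenever a ball of radius $R$ contains the support
vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
Property (a) follows from (\ref{eq:kt1}) and from the summation of
(\ref{eq:kt2}) over $i$. It gives
$\ps{\bw^0,\bv} = \beta \sum_k (g_k(\bar z) - g_k(\bar z_k))$, which is (b)
because $\sum_k g_k(\bar z) = 0$. The choice $g = h^0$ yields
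$\|\bw^0\|^2 = \beta d$, hence (c). By (a),
$z_i - \bar z = (z_i - \bar z_k) - w^0_k/\beta$ and
$\ps{w^0_k, z_i - \bar z_k} = h^0_k(z_i)+\tau$. Thus
\begin{equation}
\label{eq:pyth}
\rho_i^2 = \|z_i - \bar z_k\|^2 - \frac2\beta \left( h^0_k(z_i)+\tau \right)
+ \frac{\|w^0_k\|^2}{\beta^2},
\end{equation}
which implies (d). Finally, (e) holds because $\bar z$ minimizes
$o \mapsto \sum_i \pi_i \|z_i - o\|^2$.
\end{proof}

\subsection{The $\text{M-SVM}^2$}
\label{sec:msvm2}

The $\text{M-SVM}^2$ with soft margin parameter $C$ is trained as the hard
margin machine with Gram matrix $\kappa(x_i,x_j) + \frac{1}{2C}\delta_{i,j}$
(Section~3.2 of \cite{MonGue08}), and it classifies new points with the kernel
$\kappa$. This amounts to taking $z_i = (\Phi(x_i), e_i/\sqrt{2C})$ in
$E \oplus \mathbb{R}^m$, where $(e_i)$ is the canonical basis. The linear part of
$h^p$ is spanned by the $z_i$ with $i \neq p$, so that $h^p$ has the same value
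at $z_p$ and at $(\Phi(x_p),0)$. The two machines therefore make the same
leave-one-out errors, and all the upper bounds below apply to the
$\text{M-SVM}^2$, with radius and margins computed in $E \oplus \mathbb{R}^m$. In
that case,
$$
\Vm = \sum_{i} \pi_i \kappa(x_i,x_i) - \sum_{i,j} \pi_i \pi_j \kappa(x_i,x_j)
+ \frac{1}{2C} \Big( 1 - \sum_i \pi_i^2 \Big).
$$

\section{Radius-Margin Bounds on the Leave-One-Out Error}
\label{sec:bound}

We first state the result to be improved.

\begin{theorem}[Theorem~2 in \cite{MonGue08}]
\label{th:old}
The hard margin M-SVM of Lee, Lin and Wahba satisfies
$\Lm \leq Q^2 \Dm^2 \Gamma$.
\end{theorem}

Its proof perturbs the dual solutions, and controls each of the $Q$ components
of the perturbations by the diameter. We work with the difference $h^p - h^0$
instead, and control a single linear combination of its components.

\subsection{Two preliminary lemmas}

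\begin{lemma}[Removal of an example]
\label{lem:removal}
Let $g = h^p - h^0$ have linear part $\bv$, and set $u_k = g_k(z_p)$ and
$\bar u_k = g_k(\bar z_k)$. Then
\begin{equation}
\label{eq:removal}
\|\bv\|^2 \leq -\ps{\bw^0,\bv} = \beta \sum_{k=1}^Q \bar u_k
\qquad \text{and} \qquad
\bar u_k \leq \frac{\alpha^0_{pk}}{\beta}\, u_k, \;\; (1 \leq k \leq Q).
\end{equation}
\end{lemma}

\begin{proof}
Since $h^0$ remains feasible when an example is removed, the first assertion
results from (\ref{eq:vi}) and Proposition~\ref{prop:bary}(b). If $i \neq p$ and
$\alpha^0_{ik} > 0$, then $h^0_k(z_i) = -\tau \geq h^p_k(z_i)$, so that
$g_k(z_i) \leq 0$. As $g_k$ is affine,
$\beta \bar u_k = \sum_i \alpha^0_{ik} g_k(z_i) \leq \alpha^0_{pk} u_k$.
\end{proof}

The second lemma specifies the linear combination. From now on,
$$
t = \sqrt{\frac{Q-1}{2Q}} \in \left[ \frac12, \frac{1}{\sqrt2} \right),
\qquad
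\theta_Q = \frac12 + t .
$$

\begin{lemma}[Extremal direction]
\label{lem:c}
Given two distinct categories $y$ and $n$, define $c \in \mathbb{R}^Q$ by
\begin{equation}
\label{eq:c}
c_k = \frac{1}{2\theta_Q}
\left( (1+t)\,\delta_{k,n} - t\,\delta_{k,y} - \frac1Q \right).
\end{equation}
Then $\sum_k c_k = 0$, and $t-1 = c_y \leq c_k \leq c_n = t$ for all $k$. For
every $u \in \mathbb{R}^Q$ with $\sum_k u_k = 0$,
\begin{equation}
\label{eq:cu}
2 \sum_{k=1}^Q c_k u_k = \frac{u_n + t(u_n - u_y)}{\theta_Q}.
\end{equation}
Moreover, $\sum_k c_k^2 = t/\theta_Q \geq 1-t$.
\end{lemma}

\begin{proof}
Since $1/Q = 1-2t^2$, we have $c_n = (t+2t^2)/(1+2t) = t$ and
$c_y = (2t^2-t-1)/(1+2t) = t-1$. The sum of the $c_k$, their ordering and
(\ref{eq:cu}) are read from (\ref{eq:c}). The choice $u=c$ in (\ref{eq:cu}) gives
$\sum_k c_k^2 = t/\theta_Q$. Finally, $t \geq 1/2$ implies
$t/\theta_Q \geq 1/2 \geq 1-t$.
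\end{proof}

The origin of $c$ is the following. By Buzano's extension of the Cauchy-Schwarz
inequality, $\theta_Q$ is the maximum of $u_n(u_n-u_y)/\|u\|^2$ on the hyperplane
$\sum_k u_k = 0$, and this maximum is reached at $c$. The proofs only use
Lemma~\ref{lem:c}.

\subsection{Multi-class key lemma}

\begin{lemma}[Multi-class key lemma]
\label{lem:key}
If $h^p$ makes an error on $(z_p,y_p)$, then
$$
\pi_p \geq \frac{1}{\theta_Q \left( \rho_p^2\, \Gamma + 2Q \right)} .
$$
\end{lemma}

\begin{proof}
We keep the notation of Lemma~\ref{lem:removal} and set $y = y_p$ and
$\mu = h^0_y(z_p) + \tau$, so that $\mu \geq d$. By hypothesis,
$h^p_l(z_p) \geq h^p_y(z_p)$ for some $l \neq y$, whence
$u_l - u_y \geq h^0_y(z_p) - h^0_l(z_p) \geq \mu$. Let $n$ be an index
maximizing $u_k$. Since the $u_k$ sum to zero,
\begin{equation}
\label{eq:gap}
u_n - u_y \geq \mu, \qquad n \neq y, \qquad u_n > 0 .
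\end{equation}
Let $c$ be the vector (\ref{eq:c}) associated with $y$ and $n$, and let
$$
\Lambda = \frac{\beta \rho_p^2}{\mu} + 2(1-t).
$$
By Proposition~\ref{prop:bary}(d), $\|z_p - \bar z_k\|^2$ is at most $\rho_p^2$
for $k \neq y$, and at most $\rho_p^2 + 2\mu/\beta$ for $k = y$. With
Lemma~\ref{lem:c}, we obtain
\begin{equation}
\label{eq:dist}
\sum_{k=1}^Q c_k^2 \|z_p - \bar z_k\|^2
\leq \frac{t}{\theta_Q} \rho_p^2 + (1-t)^2\, \frac{2\mu}{\beta}
\leq \frac{t\mu}{\theta_Q} \cdot \frac{\Lambda}{\beta}.
\end{equation}
Now $u_k - \bar u_k = \ps{v_k, z_p - \bar z_k}$, an expression in which the
biases do not appear. The Cauchy-Schwarz inequality in $E^Q$, (\ref{eq:dist}) and
the first part of (\ref{eq:removal}) give
$$
2 \sum_{k=1}^Q c_k (u_k - \bar u_k)
\leq 2 \left( \frac{t\mu}{\theta_Q} \cdot \Lambda \sum_{k=1}^Q \bar u_k \right)^{1/2}
\leq \frac{t\mu}{\theta_Q} + \Lambda \sum_{k=1}^Q \bar u_k .
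$$
On the other hand, (\ref{eq:cu}) and (\ref{eq:gap}) show that
$2\sum_k c_k u_k \geq (u_n + t\mu)/\theta_Q$. The terms $t\mu/\theta_Q$ cancel,
and we are left with
\begin{equation}
\label{eq:almost}
\frac{u_n}{\theta_Q} \leq \sum_{k=1}^Q (\Lambda + 2c_k)\, \bar u_k .
\end{equation}
Since $t-1 \leq c_k \leq t$ and $\mu \geq d$, every coefficient $\Lambda + 2c_k$
belongs to $[0, \beta\rho_p^2/d + 2]$. By the second part of (\ref{eq:removal}),
$\bar u_k$ is at most the nonnegative number $\alpha^0_{pk} u_n/\beta$. Hence
(\ref{eq:almost}) implies
$$
\frac{u_n}{\theta_Q}
\leq \left( \frac{\beta\rho_p^2}{d} + 2 \right) Q \pi_p u_n
= \left( \rho_p^2\, \Gamma + 2Q \right) \pi_p u_n,
$$
where the equality is Proposition~\ref{prop:bary}(c). Dividing by $u_n > 0$ ends
the proof.
\end{proof}

\subsection{Multi-class radius-margin bound}

\begin{theorem}[Multi-class radius-margin bound]
\label{th:main}
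For every $Q \geq 2$, the number of leave-one-out errors of the $Q$-category hard
margin M-SVM of Lee, Lin and Wahba satisfies
$$
\Lm \leq \theta_Q \left( \Vm \Gamma + 2Q \right)
\leq \theta_Q \left( \Rm^2 \Gamma + 2Q \right),
\qquad \theta_Q = \frac{1+\sqrt{2-2/Q}}{2}.
$$
\end{theorem}

\begin{proof}
The numbers $\theta_Q \pi_p (\rho_p^2 \Gamma + 2Q)$, $1 \leq p \leq m$, are
nonnegative, and their sum is $\theta_Q(\Vm\Gamma + 2Q)$. By Lemma~\ref{lem:key},
at least $\Lm$ of them are greater than or equal to $1$. The second inequality is
Proposition~\ref{prop:bary}(e).
\end{proof}

\begin{corollary}[Strong form of the conjecture of \cite{MonGue08}]
\label{cor:conj}
If $Q \geq 3$ and all the categories appear in $S$, then
$$
\Lm \leq K_Q\, \Dm^2 \sum_{k<l}
\left( \frac{1+d_{\text{\rm LLW},kl}}{\gamma_{kl}} \right)^2,
\qquad
K_Q = \frac{\theta_Q}{4} \left( 1 + \frac{2Q}{(Q-1)^2} \right) < 0.68 .
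$$
\end{corollary}

\begin{proof}
Proposition~\ref{prop:floor} with $q=Q$ gives $\Rm^2\Gamma \geq (Q-1)^2$, so that
$2Q \leq \frac{2Q}{(Q-1)^2} \Rm^2\Gamma$. We substitute this into
Theorem~\ref{th:main} and use $\Rm^2 = \Dm^2/4$. Finally,
$K_3 = \frac58 \theta_3 < 0.674$, and
$K_Q \leq \frac{17}{36} \cdot \frac{1+\sqrt2}{2} < 0.58$ for $Q \geq 4$.
\end{proof}

For ten categories, for instance, the factor $100$ of Theorem~\ref{th:old}
becomes $K_{10} < 0.37$.

\begin{remark}
Let $D$ be the diameter of a ball which is only required to contain the support
vectors. These belong to at least two categories, since
$\sum_i \alpha^0_{ik} > 0$ for all $k$. Proposition~\ref{prop:floor} with $q=2$
gives $2Q \leq D^2\Gamma$. With Proposition~\ref{prop:bary}(e),
Theorem~\ref{th:main} then yields
$\Lm \leq \frac54 \theta_Q D^2 \Gamma < 1.51\, D^2\Gamma$.
\end{remark}

\begin{remark}
Computing $\Rm$ requires solving a second quadratic program, whereas $\Vm$ is an
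explicit function of $\alpha^0$ and of the Gram matrix. The unweighted scatter of
the data has been used as a substitute for the squared radius in model selection
criteria (see for instance \cite{ZhaWanZhoLi14}). Theorem~\ref{th:main} shows that
with the weights $\pi_i$, such a substitution still provides an upper bound.
\end{remark}

\subsection{Bi-class radius-margin bound}

When $Q=2$, an orthogonal decomposition allows us to get more from
Lemma~\ref{lem:removal}. The result is to be compared with Vapnik's inequality
$\Lm \leq \Dm^2/\gamma^2$ (Chapter~10 of \cite{Vap98}).

\begin{theorem}[Bi-class radius-margin bound]
\label{th:two}
Consider the hard margin bi-class SVM with bias. If $\Lm \geq 2$, then
\begin{equation}
\label{eq:two}
\Lm - 2 + \frac{1}{\Lm - 1} \leq \frac{\Vm}{\gamma^2} \leq \frac{\Rm^2}{\gamma^2}.
\end{equation}
In all cases, $\Lm < \Rm^2/\gamma^2 + 2$ and $\Lm \leq \Dm^2/(2\gamma^2)$.
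\end{theorem}

\begin{proof}
Here $\tau = 1$ and $\beta = \Gamma = \|w^0_1\|^2 = \|w^0_2\|^2 = 1/\gamma^2$. For
a support vector $z_i$, let $n_i$ be the category other than $y_i$ and let
$r_i = \|z_i - \bar z_{n_i}\|$. We have
$\pi_i = \alpha^0_{in_i}/(2\beta) \leq 1/2$. The function $h^0_{n_i}$ equals $-1$
at both $z_i$ and $\bar z_{n_i}$. Thus $z_i - \bar z_{n_i}$ is orthogonal to
$w^0_{n_i}$, and (\ref{eq:pyth}) becomes $\rho_i^2 = r_i^2 + \gamma^2$. Therefore
\begin{equation}
\label{eq:V2}
\frac{\Vm}{\gamma^2} = 1 + \sum_{i : \pi_i > 0} \pi_i \beta r_i^2 .
\end{equation}

Suppose that $h^p$ makes an error on $(z_p,y_p)$. By Lemma~\ref{lem:key}, $z_p$ is
a support vector. Set $y = y_p$ and $n = n_p$. In the notation of
Lemma~\ref{lem:removal}, we have $u_n \geq 1$, $\bar u_n \leq 2\pi_p u_n$ and
$\bar u_y \leq 0$. Let $\xi = (\bar u_n + \bar u_y)/2$. Since $v_y = -v_n$ and
$w^0_y = -w^0_n$, (\ref{eq:removal}) gives
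$$
\|v_n\|^2 \leq -\ps{w^0_n, v_n} = \beta\xi, \qquad 0 \leq \xi \leq \pi_p u_n .
$$
The component of $v_n$ along $w^0_n$ has squared norm $\beta\xi^2$. Its orthogonal
component $v^\perp$ thus satisfies $\|v^\perp\|^2 \leq \beta\xi(1-\xi)$.
Furthermore,
$$
0 \leq (1-2\pi_p)\, u_n \leq u_n - \bar u_n = \ps{v^\perp, z_p - \bar z_n}
\leq r_p \|v^\perp\| .
$$
We square, divide by $u_n^2$, and use $u_n \geq 1$ and
$\xi/u_n \leq \pi_p \leq 1/2$:
$$
(1-2\pi_p)^2
\leq \beta r_p^2\, \frac{\xi}{u_n} \left( \frac{1}{u_n} - \frac{\xi}{u_n} \right)
\leq \beta r_p^2\, \pi_p (1-\pi_p).
$$
This means that $\pi_p \beta r_p^2 \geq \varphi(\pi_p)$, where
$$
\varphi(s) = \frac{(1-2s)^2}{1-s} = \frac{1}{1-s} - 4s
$$
is convex and nonincreasing on $[0,1/2]$. The average weight of the $\Lm$
misclassified examples is at most $1/\Lm$. For $\Lm \geq 2$, (\ref{eq:V2}) and
Jensen's inequality thus give
$$
\frac{\Vm}{\gamma^2} \geq 1 + \Lm\, \varphi\!\left( \frac{1}{\Lm} \right)
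= 1 + \frac{(\Lm-2)^2}{\Lm-1} = \Lm - 2 + \frac{1}{\Lm-1}.
$$
This proves (\ref{eq:two}). Its left-hand side is larger than $\Lm - 2$. It exceeds
$\Lm/2$ by $\frac{(\Lm-2)(\Lm-3)}{2(\Lm-1)}$, which is nonnegative because $\Lm$ is
an integer. The last two assertions follow for $\Lm \geq 2$. For $\Lm \leq 1$, they
result from $\Rm^2 \geq \Vm \geq \gamma^2$.
\end{proof}

\section{Optimality of the Bounds}
\label{sec:opt}

The training sets of this section lie in Euclidean spaces, and the kernel is
linear. By a {\em regular simplex} of size $N \geq 2$, we mean a family of $N$ unit
vectors whose sum is zero and whose pairwise inner products equal $-1/(N-1)$. Such
families are the extremal configurations in the study of the VC dimension of margin
classifiers \cite{Vap98,HusSco01}.

\subsection{Bi-class case}

\begin{proposition}
\label{prop:two}
For every even $m \geq 2$, there is a training set for which $\Lm = m$ and both
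inequalities in (\ref{eq:two}) are equalities.
\end{proposition}

\begin{proof}
For $m=2$, take one point in each category: $\Lm = 2$ and $\Rm = \gamma$. For
$m = 2N \geq 4$, take a unit vector $e$ and two regular simplices $(s_j^+)$ and
$(s_j^-)$ of size $N$, in three mutually orthogonal subspaces. The two categories
consist of the points $e + r s_j^+$ and $-e + r s_j^-$ respectively, with
$r^2 = (m-2)^2/(m-1)$. Then $\gamma = 1$ and
$\Rm^2 = 1+r^2 = m-2+\frac{1}{m-1}$.

Remove the point $z = e + r s^+_p$. The centroids of the two categories become
$o_+ = e - \frac{r}{N-1} s_p^+$ and $o_- = -e$. The linear form
$\ps{o_+ - o_-, \cdot}$ is constant on what remains of each category. The centroids
are thus closest points of the two convex hulls, and the new separating hyperplane
is their bisector. Since
$$
\left\langle o_+ - o_-,\; z - \frac{o_+ + o_-}{2} \right\rangle
= 2 - r^2\, \frac{2N-1}{2(N-1)^2} = 0,
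$$
an error is made on $z$. By symmetry, $\Lm = m$. The two ends of (\ref{eq:two}) are
then equal.
\end{proof}

Letting $m$ grow shows that neither the coefficient $1$ nor the additive constant
$2$ can be lowered in $\Lm < \Rm^2/\gamma^2 + 2$. This does not depend on the way
ties are handled, since any larger value of $r$ makes the errors strict. The case
$m=2$ shows that $\Lm \leq \Dm^2/(2\gamma^2)$ can be an equality.

\subsection{Multi-class case}

\begin{theorem}[Optimality of $\theta_Q$]
\label{th:lower}
Let $Q \geq 3$ and $0 < \theta < \theta_Q$. There are training sets containing all
the categories, for which Problem~\ref{pb:hard} is feasible, $\Lm$ is arbitrarily
large, and
$$
\Lm \geq \theta\, \Rm^2 \Gamma .
$$
\end{theorem}

The construction uses two kinds of points. The main points will all be
leave-one-out errors. The auxiliary points force the output at a removed main point
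to move in the direction $c$ of Lemma~\ref{lem:c}.

\begin{proof}
Fix $\mu > d$ such that $\theta_Q d/\mu > \theta$, and let $a = \mu/\theta_Q$. Let
$\eta$ be the inverse of a large integer. The constants in the $O(\cdot)$ notation
depend only on $Q$ and $\mu$, and for vectors this notation refers to the norm. Set
$$
N = (Q-1)\,\eta^{-6}, \qquad B = a(N-1), \qquad \varepsilon = (B d \tau)^{-1/2},
$$
so that $\varepsilon = O(\eta^3)$ and $1/\varepsilon = O(\eta^{-3})$.

\medskip
\noindent{\em Step 1: the training set.}
Let $F$ be the subspace of $\mathbb{R}^Q$ of the vectors whose coordinates sum to
zero, and let $f_k = (\delta_{j,k} - 1/Q)_{1 \leq j \leq Q} \in F$. For $l \neq k$,
define
$$
r_{lk} = \left( d + (Q-1)\eta \right) f_l + \eta f_k \in F .
$$
The $k$-th coordinate of $r_{lk}$ is $-\tau$, its $l$-th coordinate is
$1+(Q-2)\eta$, and the others are $-\tau-\eta$. Since $\sum_l f_l = 0$,
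\begin{equation}
\label{eq:mean}
\frac{1}{Q-1} \sum_{l \neq k} r_{lk} = -d\tau f_k .
\end{equation}
Let $G$ be the disjoint union of index sets $G_1,\ldots,G_Q$ of size $N$. For
$i \in G_k$, set $n_i = k$, and choose the labels $y_i$ so that each value other
than $k$ is taken $\eta^{-6}$ times on $G_k$. Set
$$
\omega_{ik} = t\,\delta_{k,y_i} + (1-t)\,\delta_{k,n_i}.
$$
The space $E$ is an orthogonal sum
$F \oplus E_1 \oplus \cdots \oplus E_Q \oplus E'$, where $E_k$ contains a regular
simplex $(s_i)_{i \in G_k}$ and $E'$ has an orthonormal basis $(\zeta_i)_{i \in G}$.
Each training point has a label and a {\em critical index}, distinct from its label.
\begin{itemize}
\item For $i \in G$, the {\em main point} $z_i = \varepsilon r_{y_i n_i} + s_i$ has
label $y_i$ and critical index $n_i$.
\item For $i \in G$ and $l \neq k$, the {\em auxiliary point}
$$
z_{ilk} = \varepsilon (1+\eta^3)\, r_{lk} + \zeta_i + \eta^2 \omega_{ik} s_i
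$$
has label $l$ and critical index $k$.
\end{itemize}
All these points have norm $1+O(\eta)$. The function $h^* \in \mathcal{H}_0$ given
by $h^*_k = \ps{f_k,\cdot}/\varepsilon$ satisfies $h^*(z_i) = r_{y_in_i}$ and
$h^*(z_{ilk}) = (1+\eta^3) r_{lk}$. It is therefore feasible, and
$\|\bw^0\|^2 \leq (Q-1)/\varepsilon^2 = Bd$. Consequently,
\begin{equation}
\label{eq:budget}
\Rm^2 \Gamma \leq (1+O(\eta))\, \frac{QB}{d}
\leq (1+O(\eta))\, \frac{\mu}{\theta_Q d}\, QN .
\end{equation}
By the choice of $\mu$, it is enough to prove that for small $\eta$, each of the
$QN$ main points is a leave-one-out error.

\medskip
\noindent{\em Step 2: a feasible function for the reduced set.}
Fix $p \in G$, write $y = y_p$ and $n = n_p$, and let $c$ be given by (\ref{eq:c}).
Set
$$
\lambda = \frac{\mu t}{d(N-1)} = O(\eta^6), \qquad
\chi_k = -\mu \eta^2 \omega_{pk} c_k,
$$
$$
\tilde h_k(z) = (1-\lambda)\, h^*_k(z) + \mu c_k \ps{s_p,z}
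+ \chi_k \ps{\zeta_p,z} + \lambda \left( d\,\delta_{k,n} - \tau \right).
$$
Since $\sum_k \omega_{pk} c_k = t(t-1) + (1-t)t = 0$, the function $\tilde h$
belongs to $\mathcal{H}_0$. We check the constraints at the points other than $z_p$.
\begin{itemize}
\item For a main point $z_i$ with $i \neq p$, and $k = n_i$,
\begin{equation}
\label{eq:act1}
\tilde h_k(z_i)
= -\tau + \delta_{k,n} \left( \lambda d - \frac{\mu t}{N-1} \right) = -\tau .
\end{equation}
\item For an auxiliary point $z_{ilk}$, the second and third terms of
$\tilde h_k(z_{ilk})$ cancel if $i = p$, and their sum is $O(\eta^8)$ otherwise.
Thus
\begin{equation}
\label{eq:act2}
\tilde h_k(z_{ilk}) = -\tau - \tau\eta^3 + O(\eta^6).
\end{equation}
\item If $j$ is neither the label nor the critical index of a training point
$z \neq z_p$, then $\tilde h_j(z) = -\tau - \eta + O(\eta^2)$.
\end{itemize}
For small $\eta$, the function $\tilde h$ is thus feasible once $z_p$ is removed.
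Since $\lambda/\varepsilon = O(\eta^3)$, its linear part satisfies
\begin{equation}
\label{eq:wtilde}
\tilde w_k = \frac{f_k}{\varepsilon} + \mu c_k s_p + O(\eta^2).
\end{equation}

\medskip
\noindent{\em Step 3: approximate multipliers.}
Let $\nu = a/(2\eta^2)$. We give a mass $\tilde\alpha(z) \geq 0$ to each training
point $z \neq z_p$. This mass is $a$ for the $z_i$ with
$i \in G_n \setminus \{p\}$, it is $B/N$ for the $z_i$ with $i \notin G_n$, it is
$\nu\tau$ for the auxiliary points $z_{plk}$, and it is $0$ for the other auxiliary
points. Let $Z_k$ be the set of the training points other than $z_p$ whose critical
index is $k$. Its total mass is $B+\nu$, whatever $k$. Let
$M_k = \sum_{z \in Z_k} \tilde\alpha(z) z$.

By (\ref{eq:mean}), $\sum_{i \in G_k} s_i = 0$ and
$B\varepsilon d\tau = 1/\varepsilon$, the contribution of the main points to $M_k$
is $-f_k/\varepsilon - a\,\delta_{k,n} s_p + O(\varepsilon)$. That of the auxiliary
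points is $\nu\zeta_p + \frac a2 \omega_{pk} s_p + O(\nu\varepsilon)$, and
$\nu\varepsilon = O(\eta)$. By (\ref{eq:c}),
$$
a\,\delta_{k,n} - \frac a2 \omega_{pk}
= \frac{\mu}{2\theta_Q} \left( (1+t)\,\delta_{k,n} - t\,\delta_{k,y} \right)
= \mu c_k + \frac{a}{2Q}.
$$
Together with (\ref{eq:wtilde}), this gives
\begin{equation}
\label{eq:stat}
\tilde w_k + M_k = \nu\zeta_p - \frac{a}{2Q} s_p + O(\eta),
\end{equation}
where the first two terms of the right-hand side do not depend on $k$.

\medskip
\noindent{\em Step 4: the leave-one-out solution is close to $\tilde h$.}
Let $h^p$ be optimal for the training set deprived of $z_p$, and let
$g = h^p - \tilde h$ have linear part $\bv$. From (\ref{eq:vi}), (\ref{eq:stat}) and
$\sum_k v_k = 0$, we get
$$
\|\bv\|^2 \leq -\sum_{k=1}^Q \ps{\tilde w_k, v_k}
\leq \sum_{k=1}^Q \ps{M_k, v_k} + O(\eta) \|\bv\| .
$$
The sets $Z_k$ have the same mass and the biases of $g$ sum to zero, so that
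$$
\sum_{k=1}^Q \ps{M_k,v_k} = \sum_{k=1}^Q \sum_{z \in Z_k} \tilde\alpha(z)\, g_k(z).
$$
For $z \in Z_k$, the feasibility of $h^p$ gives $g_k(z) \leq -\tau - \tilde h_k(z)$.
By (\ref{eq:act1}) and (\ref{eq:act2}), this upper bound is $0$ for the main points
and $O(\eta^3)$ for the auxiliary points, whose total mass is
$Q\nu = O(\eta^{-2})$. Hence $\|\bv\|^2 \leq O(\eta) + O(\eta)\|\bv\|$, and
$\|\bv\| = O(\eta^{1/2})$.

For each $k$, pick $i \in G_k \setminus \{p\}$. Since $g_k(z_i) \leq 0$, we have
$g_k(z_p) \leq \|v_k\| \, \|z_p - z_i\| = O(\eta^{1/2})$. The $g_k(z_p)$ sum to
zero, so that these $Q$ upper bounds imply $|g_k(z_p)| = O(\eta^{1/2})$ for all $k$.
Finally, $h^*_n(z_p) - h^*_y(z_p) = -d + O(\eta)$ and $c_n - c_y = 1$, whence
$$
h^p_n(z_p) - h^p_y(z_p)
= \tilde h_n(z_p) - \tilde h_y(z_p) + O(\eta^{1/2})
= \mu - d + O(\eta^{1/2}).
$$
For small $\eta$, this is positive for every $p \in G$. Thus $\Lm \geq QN$, and
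(\ref{eq:budget}) completes the proof.
\end{proof}

By Theorem~\ref{th:main}, $\Rm^2\Gamma$ tends to infinity with $\Lm$. For fixed $Q$,
no bound of the form $\Lm \leq \theta\,\Rm^2\Gamma + o(\Rm^2\Gamma)$ can therefore
hold with $\theta < \theta_Q$. In particular, the smallest constant that can replace
$Q^2$ in Theorem~\ref{th:old} lies between $\theta_Q/4$ and $K_Q$, and it tends to
$(1+\sqrt2)/8$ as $Q$ goes to infinity.

\section{Conclusions and Future Work}
\label{sec:ccl}

We have shown that the radius-margin bound of the hard margin M-SVM of Lee, Lin and
Wahba, and thus that of the $\text{M-SVM}^2$, holds with a constant which is bounded
independently of the number of categories. This settles the conjecture of Monfrini
and Guermeur. For the hard margin machine, the coefficient $\theta_Q$ of
$\Rm^2\Gamma$ is optimal for every $Q$. For $Q=2$, the additive term has been
determined as well: compared with the bound for the machine without bias, the bias
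costs two errors, and not a factor $4$.

For $Q \geq 3$, we do not know the smallest possible additive term in
Theorem~\ref{th:main}, nor the exact value of the best constant in
Corollary~\ref{cor:conj}. The behaviour of $\Vm\Gamma$ as a model selection criterion
also remains to be assessed experimentally.

\tableofcontents

\end{document}
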